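# Distributed Training of Linear Classifiers When Most Shards Are Contaminated and No Shard Can Learn Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a contaminated shard must cost an efficient learner of linear classifiers. Each shard holds $b$ points, a fraction $\theta$ of the shards are clean, and the others are adversarial. For margin $\gamma$, the standard guarantees of robust aggregation need $b$ of order $\gamma^{-2}$, the size at which one clean shard can learn alone. We show that order $\gamma^{-1}$ suffices, even against an adversarial majority. We propose Moment-IPM, a weighting scheme for iterative parameter mixture. For every fixed $\theta$, given polynomially many shards, it runs in polynomial time and $O(\gamma^{-2})$ epochs and returns fewer than $4/(3\theta)$ classifiers. On separable data, one of them has error $O(\log(1/\theta)/(\gamma b))$. The bound extends to non-separable data. The factor $\log(1/\theta)/b$ is necessary for any learner with a short list, and any improvement of the factor $1/\gamma$ would carry over to ordinary, unsharded noise.

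## 1 Introduction

Iterative parameter mixture (IPM) [18,19] trains a linear classifier on data divided into shards. In each epoch, the workers update a common vector on their own shards, and a master takes a weighted mean of the results.

Komiyama, Oiwa and Nakagawa [14] proposed choosing the weights so as to suppress contaminated shards. They distinguished contamination scattered over all shards from contamination confined to some of them, and argued that the second kind is easier. Their Beta-IPM performed well even when 80% of the shards had random labels. Their mistake bound, however, charges each shard its weighted cumulative hinge loss. For a contaminated shard of $b$ points this loss can be of order $b$, and the weights carry no guarantee.

This suggests a question: *to an efficient learner, how much scattered noise is a set of contaminated shards worth?* Scattered noise of rate $\nu$ leaves a fraction $(1-\nu)^b$ of the shards untouched. Hence a clean fraction $\theta$ is at least as harmful as scattered noise of rate about $\log(1/\theta)/b$. It could be far more harmful, because the adversary owns a fraction $1-\theta$ of all points.

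We show that, measured by the perceptron's error bound, it is no more harmful, up to a constant factor. Under scattered noise, the perceptron has error $O(\nu/\gamma)$ on data with margin $\gamma$. Our scheme, Moment-IPM, attains

$$O\!\left(\frac{\log(1/\theta)}{\gamma b}\right).$$

For example, when 80% of the shards are adversarial, it returns at most six classifiers. One of them satisfies the bound that the perceptron would have with $O(1)$ bad points per shard. The clean distribution only needs to be bounded.

For fixed $\theta$, shards of size $O(1/\gamma)$ thus suffice for small constant error, although learning from one shard takes $\Omega(1/\gamma^2)$ points in the worst case. We know of no earlier polynomial-time guarantee against an adversarial majority with shards of size $\gamma^{-c}$ for any $c<2$.

## 2 Related Work

### 2.1 Distributed Training of Linear Models

McDonald et al. [19] bounded the mistakes of IPM on separable data and considered weights proportional to mistake counts. Jain et al. [13] treat delays and noisy channels. Byzantine-robust gradient methods [22,23] allow a minority of adversarial workers. At a constant contamination rate, they estimate a bounded gradient to Euclidean accuracy of order $1/\sqrt b$ at best. For the hinge loss this gives classification error of order $1/(\gamma\sqrt b)$. Section 4.5 shows why such accuracy gives no guarantee when $b\ll\gamma^{-2}$.

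### 2.2 Robust Training Against Flawed Data

For scattered noise, error $O(\nu/\gamma)$ is achievable in polynomial time [21]. Long and Servedio [17] and Birnbaum and Shalev-Shwartz [1] save a factor $\sqrt{\log(1/\gamma)}$ with non-linear classifiers. Hardness results for linear outputs are in [10].

Contamination by shards is also known as the untrusted-batch model [20]. Jain and Orlitsky [12] and Konstantinov et al. [15] give statistical guarantees for classification with a clean majority. The efficient classification algorithm of [12] is for unions of intervals.

Against an adversarial majority, one returns a list of candidates [4]. The closest results concern linear regression. Das et al. [6] use batches of size $\tilde\Omega(1/\theta)$ and assume hypercontractive, well-conditioned inputs. Diakonikolas et al. [7] reduce the batch size to a small power of $1/\theta$ under certifiable moment bounds. List-decodable covariance estimation [9] also requires distributional assumptions. A margin implies none of these assumptions.

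We use several existing ideas:

- The overlapping split of Section 4.2 is a multifilter [11,8], kept across optimization steps as in [6].
- Section 4.3 uses soft down-weighting [4]. Higher moments were used for list decoding in [11,16], and our tensor contractions are related to the multilinear tests of [11].
- Repeated whitening by an improving upper bound appears in [5].
- Perceptron updates by the mean mistaken point appear in [2].

Our main technical contribution is an estimate whose accuracy adapts to each direction, for arbitrary bounded data and a clean minority (Theorem 1). Independence between parts of a shard takes the place of moment assumptions.

## 3 Problem Setup

We write a labelled point $(\mathbf x,y)$ as $\mathbf z=y\mathbf x\in\mathbb R^d$ and assume $\|\mathbf z\|\le1$. For a distribution $\mathcal D$, a unit vector $\mathbf u$ and $\gamma\in(0,1]$, let

$$\mathrm{err}(\mathbf w)=\Pr_{\mathcal D}[\mathbf w\cdot\mathbf z\le0],\qquad \xi=\mathbb E_{\mathcal D}\max\{0,\gamma-\mathbf u\cdot\mathbf z\}.$$

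The separable case is $\xi=0$.

There are $M$ shards of $b$ points each. An unknown set $G$ of $m=\theta M$ shards, fixed in advance, is *clean*: its points are independent draws from $\mathcal D$. The other workers may see all the data and send arbitrary messages. The master knows $m$. It outputs a list, which is unavoidable for $\theta\le1/2$, since $m$ contaminated shards can imitate $\mathcal D$ with reversed labels.

Put $\ell=\log(e/\theta)$, with natural logarithms. The letter $C$ denotes large absolute constants. Matrices and tensors carry the Frobenius norm and inner product unless stated otherwise. Running times count real arithmetic, with eigendecompositions treated as polynomial-time operations.

### 3.1 Reports of the Workers

Fix an integer $1\le q\le\ell$. Until Theorem 2, we assume that $q$ divides $b$ and that $d\le b^2$. Appendix A.2 removes both assumptions by preprocessing.

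Each shard is divided into $q$ equal blocks. The master holds a vector $\mathbf w$ and broadcasts its nearest point $\tilde{\mathbf w}$ in the grid $d^{-1/2}\mathbb Z^d$, so that $\|\mathbf w-\tilde{\mathbf w}\|\le1/2$. With $\bar{\mathbf z}=(1,\mathbf z)/\sqrt2$, worker $i$ reports

$$Z_{i,j}=q\sum_{\mathbf z\in\text{block }j:\ \tilde{\mathbf w}\cdot\mathbf z\le0}\bar{\mathbf z}\bar{\mathbf z}^\top\qquad(j=1,\dots,q).$$

The mean of these matrices is

$$Z_i=\frac1q\sum_jZ_{i,j}=\frac12\begin{pmatrix}k_i&\Delta_i^\top\\ \Delta_i&H_i\end{pmatrix},\tag{1}$$

where $k_i$ is the number of mistaken points, $\Delta_i$ is their sum, and $H_i$ is the sum of their outer products. The worker's new parameter is $\mathbf w^{(i)}=\mathbf w+\Delta_i/k_i$, with $0/0=0$.

An honest report is positive semidefinite and has trace at most $b$. In the notation of (1), it also satisfies $\|\Delta\|\le k$ and $\tilde{\mathbf w}\cdot\Delta\le0$. The master replaces any report violating these conditions by zero.

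For a clean worker, $Z_{i,j}$ and $Z_i$ have expectation

$$Z^*=b\,\mathbb E\big[\bar{\mathbf z}\bar{\mathbf z}^\top\mathbf 1\{\tilde{\mathbf w}\cdot\mathbf z\le0\}\big].$$

## 4 Whitened Median Principle

Section 4.1 states the principle. Sections 4.2 and 4.3 describe two subroutines, Section 4.4 combines them, and Section 4.5 gives an example.

### 4.1 Whitening

On separable data, $0\le\mathbf u\cdot\mathbf z\le1$. The second moment in the direction $\mathbf u$ is therefore at most the mean in that direction. To exploit this without knowing $\mathbf u$, we estimate every direction on the scale of its own second moment.

For a positive definite matrix $S$, define

$$Y_{i,j}=\frac{Z_{i,j}S^{-1/2}}{\sqrt\ell},\qquad Y_i=\frac{Z_iS^{-1/2}}{\sqrt\ell},\qquad \mu=\frac{Z^*S^{-1/2}}{\sqrt\ell},\tag{2}$$

viewed as vectors in $\mathbb R^{(d+1)^2}$. We call $S$ *admissible* if $S\succeq Z^*+\ell I$.

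The master looks for a point that agrees with the medians of the $Y_i$ along a list of test directions. This point estimates $\mu$, and the estimate yields a better admissible $S$.

### 4.2 Medians

The master keeps a set $A$ of workers, initially all of them. Let $p_j=2^{-2^j}$, and let $J$ be the least index with $p_J\le\theta/4$. Then $J\ge1$ and $p_J\ge\theta^2/16$. Put

$$\rho(s)=\sqrt{2s/\ell}+s/\ell,\qquad s_j=\log(16\ell/p_j).$$

We have $s_j=2^j\log2+\log(16\ell)$ and $2^J=O(\ell)$. Hence there is an absolute constant $\kappa\ge1$ such that

$$\rho(1)+2\sum_{j=1}^J\rho(s_j)\le\kappa.\tag{3}$$

**Algorithm 1.** Median$(v)$, for a unit vector $v$

1. For each sign $\sigma=\pm1$, set $f_i=\sigma\langle v,Y_i\rangle$ for $i\in A$. Let $t_0$ be the median, taking the midpoint when $|A|$ is even. For $1\le j\le J$, let $t_j$ be the $\lceil p_j|A|\rceil$-th largest value.
2. If $t_j-t_{j-1}>2\rho(s_j)$ for some $\sigma$ and $j$, choose one such pair and *fork* the master's computation into two branches. In one, replace $A$ by $\{i\in A:f_i<t_j\}$. In the other, replace it by $\{i\in A:f_i>t_{j-1}\}$. Discard any branch with $|A|<m/2$. Each remaining branch returns to step 1.
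3. Otherwise return the median of $\langle v,Y_i\rangle$ over $A$.

The two new sets have sizes at most $(1-p_j)|A|$ and $\sqrt{p_j}\,|A|$. Thus the sum of $|A|^2$ over the branches never increases, and at most $4/\theta^2$ branches are alive at any time.

Each branch has its own $\mathbf w$. Every worker reports to every branch, whether or not it belongs to that branch's set $A$.

### 4.3 Test Directions

Given an estimate $c$ of $\mu$, the next routine lists directions in which $c$ may be wrong. It does not need to identify the useful one.

**Algorithm 2.** Directions$(c)$

1. For all $M$ workers, set $X_{i,j}=Y_{i,j}-c$, $X_i=X_{i,1}\otimes\cdots\otimes X_{i,q}$ and $\omega_i=1$.
2. While $\sum_i\omega_iX_iX_i^\top\ne0$, record a unit top eigenvector $T$ of this matrix. Set $\tau_i=\langle T,X_i\rangle^2$ and $\tau_{\max}=\max_{i:\omega_i>0}\tau_i$. Replace each $\omega_i$ by $\omega_i(1-\tau_i/\tau_{\max})$.
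3. Regard each recorded $T$ as a $q$-linear form. Return the normalizations of all nonzero vectors
$$T(X_{i,1},\dots,X_{i,j-1},\ \cdot\ ,e_{a_{j+1}},\dots,e_{a_q}),$$
over all recorded $T$, all $i\le M$ and $j\le q$, and all choices of standard basis vectors $e_a$.

Each iteration of step 2 sets a positive weight to zero, so there are at most $M$ iterations.

### 4.4 Moment-IPM

Let

$$\Lambda=(300\kappa)^2\,\theta^{-1/q}\,\ell.\tag{4}$$

**Algorithm 3.** Moment-IPM

Start with $\mathbf w=\mathbf 0$. In each epoch $n=1,\dots,N$, every branch does the following.

1. Broadcast $\tilde{\mathbf w}$, collect the reports, and set $S=(b+\ell)I$.
2. Repeat $\lceil\log_2b\rceil+1$ times:
   - (a) Whiten the reports by (2), and set $c=0$.
   - (b) Repeat $b$ times: compute $a_v=\mathrm{Median}(v)-\langle v,c\rangle$ for every $v\in\mathrm{Directions}(c)$. If some $|a_v|>3\kappa$, replace $c$ by $c+a_vv$ for one such $v$.
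   - (c) Find convex coefficients $\lambda_i$ that minimize $\|c-\sum_{i=1}^M\lambda_iY_i\|$ to within additive error 1.
   - (d) Set $\hat Z=\sum_i\lambda_iZ_i$, and replace $S$ by $\hat Z+S/4+2\Lambda I$.
3. Replace $\mathbf w$ by $\sum_i\alpha_{i,n}\mathbf w^{(i)}$, where
$$\alpha_{i,n}=\frac{\lambda_ik_i}{\sum_j\lambda_jk_j}.$$
If the denominator is zero, keep $\mathbf w$.

Every broadcast vector is a *candidate*, and its mistake count on each shard has been reported. The candidates are finally pruned as follows. Let $h=\lfloor3m/4\rfloor+1$. While at least $h$ shards remain, choose a candidate and $h$ remaining shards so as to minimize the largest of their $h$ counts. Output that candidate and delete those shards. The output list has at most $M/h<4/(3\theta)$ members.

### 4.5 Example

Let $\mathbf z=(\sigma\gamma,\pm\sqrt{1-\gamma^2})$, where $\sigma$ is an unknown fixed sign and the second sign is uniform. At any $\mathbf w=(0,w_2)$, the mean mistaken point has first coordinate $\sigma\gamma$.

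An estimator that replaces this coordinate by zero has Euclidean error only $\gamma$. Yet it keeps $\mathbf w$ on the second axis, where the classification error is at least $1/2$. A guarantee of Euclidean error $1/\sqrt b$ permits this behavior whenever $b\le\gamma^{-2}$.

In contrast, Theorem 1 below estimates the first coordinate of $\mathbb E\Delta_i/b$ to within $O(\gamma\sqrt{\Lambda/b}+\Lambda/b)$. This reveals $\sigma$ once $b\ge C\Lambda/\gamma$.

## 5 Error Bounds of Moment-IPM

We first bound the error of the mixed report, then the classification error, and then compare the result with scattered contamination. The proofs are in the appendix. The required number of clean shards is

$$m\ge C\,\theta^{-6}(7b)^{4q+4}.\tag{5}$$

### 5.1 Accuracy of the Mixed Report

**Theorem 1.** (Directional accuracy) *Assume (5), $q\mid b$, $d\le b^2$ and $N\le2000b^2$. With probability at least $0.95$, whatever the contaminated workers send, some branch survives all $N$ epochs and ends every epoch with*

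$$\|(\hat Z-Z^*)\mathbf v\|^2\le\Lambda\,(2\,\mathbf v^\top Z^*\mathbf v+7\Lambda)\quad\text{for all unit }\mathbf v\in\mathbb R^{d+1}.\tag{6}$$

Inequality (6) has the form of Bernstein's inequality for one clean shard. It holds in all directions at once, with no dimension factor.

### 5.2 Classification Error

**Theorem 2.** (Error bound of Moment-IPM) *Let $d$ and $b$ be arbitrary, let $1\le q\le\ell$ be an integer, and assume (5). Fix a unit vector $\mathbf u$ and $\gamma,\eta\in(0,1]$. With the preprocessing of Appendix A.2 and $N=\lceil288/(\eta\gamma)^2\rceil$, Moment-IPM runs in time polynomial in $M$ and $d$. It outputs fewer than $4/(3\theta)$ linear classifiers. With probability at least $0.9$, one of them satisfies*

$$\mathrm{err}(\mathbf w)\le(1+\eta)\frac{\xi}{\gamma}+C\,\frac{\theta^{-1/q}\log(e/\theta)}{\eta\gamma b}.\tag{7}$$

The first term is, up to the factor $1+\eta$, the usual hinge bound for clean data. For $\theta\ge2/3$, the output is a single classifier. Suitable choices of $q$ give two forms of the second term.

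**Corollary 3.** (Cost of contamination) *Let $0<\theta<1$.*

*(a) If $M\ge(2b/(1-\theta))^{C\ell}$, the second term of (7) can be made*
$$O\!\left(\frac{\log(1/\theta)}{\eta\gamma b}\right).$$

*(b) For any $a\in(0,1)$, if $M\ge(2b/\theta)^{C/a}$, it can be made*
$$O\!\left(\frac{\log(e/\theta)}{\eta\gamma b^{1-a}}\right).$$

Part (a) is polynomial for every fixed $\theta$. Part (b) is polynomial in $1/\theta$ as well. For instance, with a clean fraction of only $\gamma^{10}$, shards of size $O(\gamma^{-1.01})$ suffice to learn separable data to error $0.01$ in polynomial time.

### 5.3 Comparison with Scattered Contamination

**Theorem 4.** (Converse) *Let $0<\theta<1$, $b\ge\log(1/\theta)$ and $M\ge25/(\sqrt\theta-\theta)^2$. Put $\nu=1-\theta^{1/(2b)}$, so that*

$$\frac{\log(1/\theta)}{4b}\le\nu\le\frac{\log(1/\theta)}{2b}.$$

*Suppose that a learner in the shard model, for every $\mathcal D$ separable with margin $\gamma$, outputs with probability $0.9$ a list containing a classifier of error at most $E$.*

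*(a) It does the same with probability $0.89$ when given $Mb$ independent points from $(1-\nu)\mathcal D+\nu\mathcal D'$, for any distribution $\mathcal D'$ on the unit ball.*

*(b) If its lists have at most $\frac12\exp((\lfloor\gamma^{-2}\rfloor-1)/8)$ members, then $E\ge\nu/4$, regardless of its running time.*

By (b), the factor $\log(1/\theta)/b$ in Corollary 3(a) is necessary. By (a), replacing its factor $1/\gamma$ by $\gamma^{-0.99}$ would give error $O(\nu\gamma^{-0.99})$ under scattered noise of rate $\nu$. This would be a polynomial improvement on [1,17,21]. We do not prove that such an improvement is impossible.

## 6 Conclusion

We showed that a clean fraction $\theta$ of shards supports the same perceptron-type bound as scattered noise of rate $O(\log(1/\theta)/b)$. For fixed $\theta$, this lowers the shard size sufficient for efficient learning from order $\gamma^{-2}$ to order $\gamma^{-1}$, even against an adversarial majority.

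The result is theoretical, and we report no experiments. It assumes identically distributed clean shards, the workers send second moments, and the polynomial in (5) is large. Two questions remain: whether parameter vectors alone suffice, and whether Corollary 3(a) holds with a polynomial whose degree does not depend on $\theta$.

## A Appendix

### A.1 Proof of Theorem 1

We first establish two properties of the clean shards. The rest of the proof is deterministic. We use the following standard inequalities [3].

- **Bernstein.** A sum of independent centered variables, each bounded by $B$ in absolute value and with total variance at most $\sigma^2$, exceeds $\sqrt{2\sigma^2s}+Bs/3$ with probability at most $e^{-s}$.
- **Uniform convergence.** For $m$ i.i.d. points in $\mathbb R^D$, the empirical and true probabilities of all halfspaces differ by at most $C\sqrt{(D+s)/m}$, with probability at least $1-e^{-s}$.
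- **Bounded differences.** The mean of $m$ i.i.d. vectors of norm at most $U$ is within $U(1+\sqrt{2s})/\sqrt m$ of its expectation, with probability at least $1-e^{-s}$.

**Possible broadcasts.** Define $\hat k,\hat\Delta$ from $\hat Z$, and $k^*,\Delta^*$ from $Z^*$, as in (1). On every branch, an epoch adds $\mathbf g=\hat\Delta/\hat k$ to $\mathbf w$. The checks of Section 3.1 give $\|\mathbf g\|\le1$ and $\tilde{\mathbf w}\cdot\mathbf g\le0$, so $\mathbf w\cdot\mathbf g\le1/2$. Thus $\|\mathbf w\|^2$ grows by at most 2 per epoch, and

$$\|\mathbf w\|\le\sqrt{2N}.\tag{8}$$

All broadcasts therefore lie in the set $\mathcal W$ of grid points of norm at most $\sqrt{2N}+1/2$. Comparing the volume of their grid cells with that of a ball of radius $\sqrt{2N}+1$ gives $|\mathcal W|\le(100N)^{d/2}$. In particular, $\log|\mathcal W|=O(b^4)$.

Put $\iota=2^{-10}8^{-q}\theta^3$. We write $\mathbb E_G$ for the average over $i\in G$. We write $\mathbb E$ for the expectation over a fresh clean shard, with all other quantities held fixed.

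**Lemma 5.** *For admissible $S$, the blocks $Y_{i,j}$ of a fresh clean shard are independent, with mean $\mu$ and covariance at most $I$. With probability at least $0.95$, the following hold for every $\tilde{\mathbf w}\in\mathcal W$ and every admissible $S$.*

*(a) For every unit $v$ and $s>0$, at most $(e^{-s}+\iota)m$ clean workers have $\langle v,Y_i-\mu\rangle>\rho(s)$.*

*(b) The vectors $V_i=\bigotimes_{j=1}^q(1,Y_{i,j}-\mu)$ satisfy $\|\mathbb E_GVV^\top-\mathbb EVV^\top\|_{\rm op}\le\iota$.*

*Proof.* For unit $v$, regarded as a matrix, let $B=vS^{-1/2}$. Admissibility gives

$$|\bar{\mathbf z}^\top B\bar{\mathbf z}|\le\|B\bar{\mathbf z}\|\le\ell^{-1/2},\qquad b\,\mathbb E\big[\|B\bar{\mathbf z}\|^2\mathbf 1\{\tilde{\mathbf w}\cdot\mathbf z\le0\}\big]=\mathrm{tr}(BZ^*B^\top)\le1.$$

Hence $\langle v,Y_{i,j}\rangle$ has variance at most $q/\ell\le1$, which proves the first assertion. Also, $\langle v,Y_i-\mu\rangle$ is a sum of independent centered terms, bounded by $2/\ell$, with total variance at most $1/\ell$. It exceeds $\rho(s)$ with probability at most $e^{-s}$.

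For fixed $\tilde{\mathbf w}$, each event in (a) is a halfspace condition on $Z_i$, in dimension $O(b^4)$. Uniform convergence and a union bound over $\mathcal W$ prove (a) with probability $0.975$, provided $m\ge Cb^4/\iota^2$.

For (b), it suffices to treat $S=Z^*+\ell I$, since passing to another admissible $S$ applies one linear contraction to all the $V_i$. We have $\|Y_{i,j}-\mu\|\le2b$, so $\|V_iV_i^\top\|\le(5b^2)^q$. Bounded differences and a union bound prove (b) with probability $0.975$, provided $m\ge C(5b^2)^{2q}b^4/\iota^2$. Both requirements follow from (5), since $25\cdot64<7^4$. □

From now on we assume (a) and (b). One coordinate of $V_i$ is identically 1. Thus, for every linear map $L$ and every vector $y$,

$$\big|\mathbb E_G\|LV\|^2-\mathbb E\|LV\|^2\big|\le\iota\|L\|^2,\qquad\big|\mathbb E_G\langle y,V\rangle-\mathbb E\langle y,V\rangle\big|\le\iota\|y\|.\tag{9}$$

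Here $L$ and $y$ may depend on the data. In particular, $\|\mathbb E_GY_i-\mu\|\le\iota$.

**Lemma 6.** *One can follow a child at each fork so that, as long as all calls to Median on the followed branch use admissible matrices, $|A\cap G|\ge7m/8$ and*

$$|\mathrm{Median}(v)-\langle v,\mu\rangle|\le\kappa.$$

*Proof.* Consider a fork with sign $\sigma$ and index $j$, and put $\mu_v=\sigma\langle v,\mu\rangle$. Follow the child $\{f_i<t_j\}$ if $\mu_v\le(t_{j-1}+t_j)/2$, and the other child otherwise.

All removed values lie on one side of $\mu_v$, at distance greater than $\rho(s_j)$. By Lemma 5(a), the number of clean workers removed is at most

$$\Big(\frac{p_j}{16\ell}+\iota\Big)m\le\frac{p_j\,m}{8\ell},$$

where we used $p_j\ge\theta^2/16$ and $1/\ell\ge\theta$.

Either child has size at most $(1-p_j)|A|$. Suppose that $|A\cap G|\ge7m/8$ before the current fork. Then the values $p_j$ of the earlier forks sum to at most $\log(8/(7\theta))$. The current value is at most $1/4$, so the total is at most $\ell$. At most $m/8$ clean workers have therefore been removed after this fork too. This proves the first claim by induction, and shows that the branch is never discarded.

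Now suppose that the routine returns, and fix $\sigma$. Fewer than $p_J|A|\le m/4$ values exceed $t_J$. At most $(e^{-1}+\iota)m\le m/2$ clean values lie below $\mu_v-\rho(1)$. Hence at least $3m/8$ values in $A$ are at least $\mu_v-\rho(1)$, and so $t_J\ge\mu_v-\rho(1)$.

No gap caused a fork, so (3) gives $\mu_v\le t_0+\kappa$. The two signs together prove the second claim. □

The next lemma shows that accuracy along the listed directions implies accuracy in norm.

**Lemma 7.** *Let $S$ be admissible and $R\ge1$. If $|\langle v,\mu-c\rangle|\le R$ for every $v\in\mathrm{Directions}(c)$, then*

$$\|\mu-c\|\le32R\,\theta^{-1/(2q)}.$$

*Proof.* Put $\delta=\mu-c$ and $r=\|\delta\|$. We may assume $r\ge R$. The vector $X_{i,j}$ is the image of $(1,Y_{i,j}-\mu)$ under the map $[\delta\ \ I]$, whose squared operator norm is $1+r^2\le2r^2$.

*Step 1: some recorded $T$ is large on the clean workers.* Let $T^*=(\delta/r)^{\otimes q}$ and $\phi_i=\langle T^*,X_i\rangle/r^q$. Independence of the blocks gives $\mathbb E\phi=1$ and $\mathbb E\phi^2\le2^q$. Moreover, $\phi_i$ is a linear function of $V_i$ with squared coefficient norm at most $2^q$. By (9),

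$$\mathbb E_G\phi\ge3/4,\qquad\mathbb E_G\phi^2\le2^{q+1}.$$

Let $\pi=2^{-q-5}$. Whenever $\sum_G(1-\omega_i)\le\pi m$, Cauchy–Schwarz gives $\sum_G(1-\omega_i)\phi_i\le m/4$. Then $\sum_G\omega_i\phi_i\ge m/2$, and a second application gives $\sum_G\omega_i\phi_i^2\ge m/4$. In that case the loop of Algorithm 2 continues, and its top eigenvalue satisfies

$$\sum_{i=1}^M\omega_i\tau_i\ge mr^{2q}/4.\tag{10}$$

Suppose that every recorded $T$ had $\mathbb E_G\tau\le\pi\theta r^{2q}/4$. In each iteration satisfying (10), the clean workers would account for at most a fraction $\pi\theta$ of the weight removed. At most $M$ units of weight are ever removed. By induction, $\sum_G(1-\omega_i)\le\pi\theta M=\pi m$ would always hold, and the loop would never end. This is impossible. Hence some recorded $T$ satisfies

$$\mathbb E_G\langle T,X\rangle^2>2^{-q-7}\theta r^{2q}.\tag{11}$$

*Step 2: an upper bound for this $T$.* Let $T_{i,j}$ be $T$ contracted with $X_{i,1},\dots,X_{i,j}$ in its first $j$ slots, and put $Q_j=\mathbb E_G\|T_{i,j}\|^2$. Then $Q_0=1$, and $Q_q$ is the left side of (11).

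Write $T_{i,j-1}(\delta)$ for the contraction of the next slot with $\delta$. Each of its entries is the inner product of $\delta$ with a vector from step 3 of Algorithm 2. The squared norms of these vectors sum to $\|T_{i,j-1}\|^2$. The hypothesis therefore gives, for every worker $i$,

$$\|T_{i,j-1}(\delta)\|^2\le R^2\|T_{i,j-1}\|^2.\tag{12}$$

For a fresh clean shard, $X_{i,j}-\delta$ is centered, independent of the earlier blocks, and has covariance at most $I$. Thus

$$\mathbb E\|T_{i,j}\|^2\le\mathbb E\|T_{i,j-1}(\delta)\|^2+\mathbb E\|T_{i,j-1}\|^2.$$

Each of these three terms has the form $\mathbb E\|LV\|^2$ with $\|L\|^2\le(2r^2)^j$. Applying (9) to each term and then (12), we obtain

$$Q_j\le2R^2Q_{j-1}+3\iota(2r^2)^j.$$

Since $R\le r$, it follows that

$$Q_q\le(2R^2)^q+3q\iota(2r^2)^q\le(2R^2)^q+2^{-q-8}\theta r^{2q}.$$

Together with (11), this gives $r^2\le4\cdot2^{8/q}R^2\theta^{-1/q}\le1024R^2\theta^{-1/q}$. □

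*Proof (Theorem 1).* Follow the branch of Lemma 6, and consider one pass through step 2 of Algorithm 3 with admissible $S$.

Initially $\|c-\mu\|^2=\|\mu\|^2\le\mathrm{tr}\,Z^*\le b$. A move along $v$ changes $|\langle v,c-\mu\rangle|$ from more than $2\kappa$ to at most $\kappa$. It therefore decreases $\|c-\mu\|^2$ by more than 3, so one of the $b$ iterations makes no move. In that iteration Lemma 7 applies with $R=4\kappa$. Later moves only bring $c$ closer to $\mu$. Hence the final $c$ satisfies

$$\|c-\mu\|\le r_0:=128\kappa\,\theta^{-1/(2q)}.$$

The convex hull of the $Y_i$ contains $\mathbb E_GY_i$, which is within distance 1 of $\mu$. Therefore $\|\sum_i\lambda_iY_i-\mu\|\le2r_0+2$. By (2) and (4), $\|(\hat Z-Z^*)S^{-1/2}\|^2\le\Lambda$, and so

$$\|(\hat Z-Z^*)\mathbf v\|^2\le\Lambda\,\mathbf v^\top S\mathbf v\quad\text{for all }\mathbf v.\tag{13}$$

In particular, $|\mathbf v^\top(\hat Z-Z^*)\mathbf v|\le\mathbf v^\top S\mathbf v/4+\Lambda\|\mathbf v\|^2$. The next matrix $S'=\hat Z+S/4+2\Lambda I$ thus satisfies

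$$Z^*+\Lambda I\preceq S'\preceq Z^*+S/2+3\Lambda I.$$

The initial matrix $(b+\ell)I$ of each epoch is admissible, and $\Lambda\ge\ell$. By induction, every matrix used on this branch is admissible, and after $j$ passes

$$S\preceq2Z^*+(6\Lambda+2^{-j}b)I.$$

The last pass therefore uses a matrix $S\preceq2Z^*+7\Lambda I$. Inequality (13) now gives (6). □

### A.2 Proof of Theorem 2 and Corollary 3

*Proof (Theorem 2).* **Preprocessing.** If $\eta\gamma b<\ell$, the bound is at least 1, and we output any classifier. Otherwise $b\ge q$, and we discard fewer than half of each shard so that $q$ divides its size. From now on $b$ denotes the new size. Then $N\le2000b^2$.

If $d>b^2$, draw a $b^2\times d$ matrix $\Pi$ with independent $\mathcal N(0,b^{-2})$ entries. Replace $\mathbf z$ by $\mathbf z'=\Pi\mathbf z/\max\{1,\|\Pi\mathbf z\|\}$, and let $\mathbf u'=\Pi\mathbf u/\|\Pi\mathbf u\|$. A classifier $\mathbf w'$ for the new data has the same error as $\Pi^\top\mathbf w'$ on the original data. Moreover,

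$$|\mathbf u'\cdot\mathbf z'-\mathbf u\cdot\mathbf z|\le|\Pi\mathbf u\cdot\Pi\mathbf z-\mathbf u\cdot\mathbf z|+\big|\|\Pi\mathbf z\|^2-\|\mathbf z\|^2\big|+\big|\|\Pi\mathbf u\|^2-1\big|\,\|\Pi\mathbf z\|.$$

For vectors in the unit ball, projected inner products are unbiased and have variance at most $2/b^2$. Each of the three terms therefore has expectation at most $\sqrt2/b$. By Markov's inequality, with probability $0.95$ the projection increases $\xi$ by at most $100/b$. The second term of (7) absorbs this increase.

We may thus assume the hypotheses of Theorem 1 and work on the event of Lemma 5. The total failure probability is at most $0.1$.

**A good candidate exists.** Put $\varepsilon=\eta/12$, and consider any epoch on the branch of Theorem 1. Note that $k^*=b\,\mathrm{err}(\tilde{\mathbf w})$, and let

$$s^*=b\,\mathbb E\big[(\mathbf u\cdot\mathbf z)^2\mathbf 1\{\tilde{\mathbf w}\cdot\mathbf z\le0\}\big].$$

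Apply (6) to $\mathbf v=(1,\mathbf 0)$ and to $\mathbf v=(0,\mathbf u)$, and read the first coordinate of $(\hat Z-Z^*)\mathbf v$. Since $\sqrt{4\Lambda x+28\Lambda^2}\le\varepsilon x+2\Lambda/\varepsilon$ for $x\ge0$, we get

$$|\hat k-k^*|\le\varepsilon k^*+2\Lambda/\varepsilon,\qquad|\mathbf u\cdot(\hat\Delta-\Delta^*)|\le\varepsilon s^*+2\Lambda/\varepsilon.\tag{14}$$

The function $t-\varepsilon|t|$ is increasing and $(1+\varepsilon)$-Lipschitz. Hence, for $|t|\le1$,

$$t-\varepsilon t^2\ge t-\varepsilon|t|\ge(1-\varepsilon)\gamma-(1+\varepsilon)\max\{0,\gamma-t\}.$$

Take $t=\mathbf u\cdot\mathbf z$, integrate over the mistaken points, and use (14). This gives

$$\mathbf u\cdot\hat\Delta\ge(1-\varepsilon)\gamma k^*-(1+\varepsilon)b\xi-2\Lambda/\varepsilon.\tag{15}$$

By (8), the values $\mathbf u\cdot\mathbf g$ sum to at most $\sqrt{2N}$ over the $N$ epochs. In some epoch, therefore, $\mathbf u\cdot\mathbf g\le\sqrt{2/N}\le\varepsilon\gamma$, and so $\mathbf u\cdot\hat\Delta\le\varepsilon\gamma\hat k$. Let $\mathbf w^\circ$ be the vector broadcast in that epoch. Inequalities (14) and (15) give

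$$(1-3\varepsilon)\,\gamma b\,\mathrm{err}(\mathbf w^\circ)\le(1+\varepsilon)b\xi+4\Lambda/\varepsilon.\tag{16}$$

**Pruning keeps a good candidate.** Fix any candidate. Apply Lemma 5(a) with $S=Z^*+\ell I$, $s=4\ell$, and $v$ proportional to $\pm e_0e_0^\top S^{1/2}$, where $e_0=(1,\mathbf 0)$. We have $\rho(4\ell)\le7$ and $e^{-4\ell}+\iota\le\theta/32$. Hence all but $\theta m/16$ clean shards satisfy

$$|k_i-k^*|\le14\sqrt{\ell(k^*/2+\ell)}\le\varepsilon k^*+49\ell/\varepsilon.\tag{17}$$

Call these clean shards *typical* for the candidate.

Suppose that no round of pruning has yet deleted a shard typical for the candidate chosen in that round. Then at most $\frac4{3\theta}\cdot\frac{\theta m}{16}=m/12$ clean shards have been deleted. At least $m-m/12-m/16>3m/4$ shards typical for $\mathbf w^\circ$ remain. This is at least $h$ shards, so the pruning continues.

Consequently, there is a first round that deletes a shard typical for its chosen candidate $\mathbf w$. In that round, $\mathbf w^\circ$ together with $h$ of its typical shards is an available choice. By minimality and (17),

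$$(1-\varepsilon)\,b\,\mathrm{err}(\mathbf w)\le(1+\varepsilon)\,b\,\mathrm{err}(\mathbf w^\circ)+98\ell/\varepsilon.$$

Combining this with (16) proves (7), because $(1+\varepsilon)^2/((1-\varepsilon)(1-3\varepsilon))\le1+\eta$.

**Running time.** After preprocessing, the tensors have dimension $(d+1)^{2q}\le(2b^2)^{2q}\le M$. Each call to Directions thus takes polynomial time and returns polynomially many vectors. Every fork shrinks $A$, so the tree of branches has depth at most $M$. It has at most $4/\theta^2$ undiscarded nodes at each depth. Step 2(c) is a convex quadratic program. Finally, $b$, $N$ and $1/\theta$ are polynomially bounded in $M$. □

*Proof (Corollary 3).* (a) If $\theta\le3/4$, take $q=\lfloor\ell\rfloor$. Then $\theta^{-1/q}\le e$ and $\ell=O(\log(1/\theta))$, and the assumption on $M$ implies (5).

If $\theta>3/4$, merge consecutive shards into groups of $t=\lfloor1/(4(1-\theta))\rfloor$, ignoring any remainder. The master can do this by adding reports. At most $(1-\theta)M\le M/(4t)$ groups are contaminated, which is at most a third of the groups. Apply Theorem 2 to the groups, with $q=1$ and shard size $tb$. The assumption on $M$ again implies (5), and $1/t\le8(1-\theta)\le8\log(1/\theta)$.

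(b) Take $q=\min\{\lfloor\ell\rfloor,\lceil\ell/(a\log(7b))\rceil\}$. Then $\theta^{-1/q}\le\max\{e,(7b)^a\}\le7b^a$. Also $(7b)^q\le7b\,(e/\theta)^{1/a}$, so the assumption on $M$ implies (5). □

### A.3 Proof of Theorem 4

*Proof.* The bounds on $\nu$ follow from $x/2\le1-e^{-x}\le x$ with $x=\log(1/\theta)/(2b)\le1/2$.

(a) Divide the sample into $M$ shards. Each shard consists entirely of draws from $\mathcal D$ with probability $(1-\nu)^b=\sqrt\theta$, independently of the others. By Chebyshev's inequality, there are at least $\theta M$ such shards with probability at least $0.99$. Conditional on which points came from which component, the first $\theta M$ such shards form a clean set in the sense of Section 3. The learner's guarantee then applies.

(b) Put $d_0=\lfloor\gamma^{-2}\rfloor-1$, and let $e_0,\dots,e_{d_0}$ be orthonormal. Let $P$ have mass $1-2\nu$ on $e_0$, and mass $\nu/d_0$ on each of $\pm e_1,\dots,\pm e_{d_0}$. For $\sigma\in\{\pm1\}^{d_0}$, let $\mathcal D_\sigma$ be $P$ conditioned on $\{e_0,\sigma_1e_1,\dots,\sigma_{d_0}e_{d_0}\}$.

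The unit vector $(1,\sigma)/\sqrt{d_0+1}$ separates $\mathcal D_\sigma$ with margin at least $\gamma$. Also $P=(1-\nu)\mathcal D_\sigma+\nu\mathcal D'_\sigma$, where $\mathcal D'_\sigma$ is uniform on the points $-\sigma_je_j$.

Choose $\sigma$ uniformly and run the learner on a sample from $P$. Its list is independent of $\sigma$. For a fixed $\mathbf w$, the events $\sigma_jw_j\le0$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, more than $d_0/4$ of them occur, except with probability $e^{-d_0/8}$. In that case the error of $\mathbf w$ under $\mathcal D_\sigma$ exceeds $\nu/4$.

By a union bound, every member of the list has error above $\nu/4$ with probability at least $1/2$. By (a), some member has error at most $E$ with probability at least $0.89$. These two events intersect, so $E\ge\nu/4$. □
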